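# Winsorization in Linear Model Trees: Dimension Thresholds for Consistency and Optimal Rates

Claude

*Autonomous unpublished manuscript*

A linear model tree can limit extrapolation by Winsorizing, that is, by moving a new predictor vector into the region occupied by the training data of its leaf before the least squares fit is evaluated. This article asks when that works for every distribution of $p$ predictors on the unit cube. On regular grids with shrinking cells and $o(n)$ leaves, clamping to the bounding box is consistent for all square-integrable responses if and only if $p=1$, and Euclidean projection onto the convex hull if and only if $p\le2$. A new projection that accounts for leverage is consistent for every $p$. With bounded noise variance, its worst-case risk has order $n^{-\min\{1,\,4/(p-1)\}}$ for a bounded linear model in one node. On a suitable grid, the order is $n^{-\min\{4/(p+4),\,8/(3p-1)\}}$ for a bounded class of functions with Lipschitz gradient. No rule that maps into the hull without using the responses does better, in one node or on any fixed convex partition, respectively. Thus the parametric rate survives up to five predictors and the minimax nonparametric rate up to nine. From ten predictors on, such rules miss the latter rate by a power of $n$ in every axis-parallel tree grown without the responses, even if the predictor distribution is known.

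Additional Key Words and Phrases: Convex hull, extrapolation, leverage, minimax rate, regression tree

## 1. INTRODUCTION

Suppose that a regression tree divides a training sample $(x_1,y_1),\dots,(x_n,y_n)$ among its leaves and estimates $f(x)=E(y\mid x)$ by linear least squares in each of them. A new $x$ may fall outside the convex hull of the training predictors in its leaf, and the resulting extrapolation can be very inaccurate.

Loh et al. [2007] proposed two kinds of remedy. One truncates the predicted value. The other, their Type 4 method or *Winsorization*, moves $x$ back toward the data. With several predictors, they move it to the nearest point of the leaf's bounding box. They asked that a remedy help when extrapolation is dangerous and cost little when it is not. For one node, a correct linear model and a fixed predictor distribution, they proved that the cost tends to zero.

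It is natural to expect that projecting onto the convex hull itself would be safer still, because the fit is then never extrapolated. A small example shows otherwise. Take many training cases at each of
$$(5,\tfrac15,0),\qquad(\tfrac15,5,0),\qquad(5,5,0),$$
and a single case at $(0,0,\eta)$, where $\eta>0$ is small. The least squares prediction at $(1,1,0)$ uses only the three large groups and is accurate. The nearest point of the hull is less than $\eta$ away, yet the prediction there gives weight above $1/2$ to the single case. An arbitrarily small move has made the variance comparable to that of one observation.

Is there a way to Winsorize that is safe for every predictor distribution, and what must it cost? We construct such a rule and show that its cost has the smallest possible order among hull-valued rules that do not use the responses, in one node or on a fixed convex partition. Table I gives the resulting thresholds. The last one persists when an axis-parallel tree may adapt freely to the predictors.

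**Table I.** Values of $p$ for which each property holds for all predictor distributions on $[0,1]^p$

| Property | Rule | Dimensions | Theorems |
|---|---|---|---|
| Consistency on regular grids | Bounding box | $p=1$ | 3.7 |
| Consistency on regular grids | Euclidean hull projection | $p\le2$ | 3.7 |
| Consistency on regular grids | New rule | all $p$ | 3.7 |
| Uniform rate $1/n$, bounded linear $f$, one node | Best response-free hull rule | $p\le5$ | 3.6, 4.3 |
| Uniform rate $n^{-4/(p+4)}$, Lipschitz gradient | Best response-free hull rule and axis-parallel tree | $p\le9$ | 3.6, 4.4 |

Unmodified piecewise linear least squares is not universally consistent [Györfi et al. 2002, Chap. 10]. Known distribution-free repairs trim the weights [Stone 1977], constrain the local fit [Kohler 2002], shrink the prediction [Forster and Warmuth 2002], or truncate it [Mourtada et al. 2022]. Among recent analyses of linear model trees, Raymaekers et al. [2024] treat additive models with bounded responses, and Li et al. [2026] assume a well-conditioned design in every leaf. Arbour et al. [2025] limit extrapolation by penalizing negative weights. We know of no earlier distribution-free rates or lower bounds for Winsorizing several predictors.

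Section 2 defines the rules. Section 3 proves the upper bounds and settles consistency. Section 4 compares the new rule with all other hull rules and with truncation, and Section 5 states what remains open.

## 2. THE METHODS

The training cases and a test case $(x_*,y_*)$ are independent and identically distributed. The predictor $x=(\xi_1,\dots,\xi_p)$ has an arbitrary distribution $F$ on $[0,1]^p$, called the design. The cube is partitioned into $K$ leaves, and leaf $t$ has probability $\pi_t$ and diameter $D_t$. The *grid of side* $h=1/k$ is the partition into $k^p$ congruent cubes, which a tree with axis-parallel splits can produce.

A Winsorization rule replaces $x_*$ by a point $x_w$. The prediction $\hat y$ is the value at $x_w$ of the affine least squares fit in the leaf of $x_*$. If that leaf contains no training case, we set $\hat y=0$. The risk
$$R=E\{\hat y-f(x_*)\}^2$$
is the expected prediction mean squared error less the irreducible noise. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

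We need some standard facts about least squares. Given points $z_1,\dots,z_N$, the fitted value at any $z$ in their affine hull is unique. It has the form $\sum_iw_iy_i$, with $\sum_iw_i=1$ and $\sum_iw_iz_i=z$. The *leverage* of $z$ is
$$H(z)=\sum_iw_i^2=\max_\ell\frac{\ell(z)^2}{\sum_i\ell(z_i)^2}=\frac1N+(z-\bar z)^\top S^+(z-\bar z).\tag{1}$$
Here $\ell$ ranges over affine functions that do not vanish at all the $z_i$, and $S^+$ is the pseudoinverse of $S=\sum_i(z_i-\bar z)(z_i-\bar z)^\top$. The function $H$ is convex, is at most 1 on the convex hull, and satisfies $\sum_iH(z_i)\le p+1$.

Define
$$\gamma=\min\Big\{1,\frac4{p-1}\Big\},\qquad\alpha=\min\Big\{\frac4{p+4},\frac8{3p-1}\Big\},$$
with $\gamma=1$ when $p=1$. Then $\gamma=1$ exactly when $p\le5$, and $\alpha=4/(p+4)$ exactly when $p\le9$. We study three rules, each applied to the training predictors in the leaf of $x_*$.

*Rule B.* Take the point of their bounding box nearest to $x_*$, as in Loh et al. [2007]. If the least squares fit is not unique, any solution may be used.

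*Rule E.* Take the point of their convex hull nearest to $x_*$ in Euclidean distance.

*Rule L.* Let $z_1,\dots,z_N$ be these predictors together with $x_*$. Let $D$ be their diameter and $S$ their scatter matrix. Take the point of the convex hull of the training predictors nearest to $x_*$ in the norm
$$\|u\|^2=\frac{|u|^2}{D^2}+N^{1-\gamma}\,u^\top S^+u.\tag{2}$$
If $D=0$, take $x_w=x_*$.

Rule L is a convex quadratic program with no tuning parameter. The first term in (2) controls the bias caused by the move, and the second controls the added variance. All three rules leave points of the hull unchanged, and they coincide when $p=1$.

## 3. THEORETICAL PROPERTIES

In this section the partition is fixed. The risk bounds therefore also hold conditionally for any tree grown on an independent sample. We use two conditions.

*Condition* 3.1. $Ey^2<\infty$.

*Condition* 3.2. $\operatorname{Var}(y\mid x)\le1$, and $f$ belongs to the class $\mathcal F$ of functions on $[0,1]^p$ with $|f|\le1$, $|\nabla f|\le1$ and 1-Lipschitz gradient.

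The first lemma says that few points can be far from the hull of the others. Its proof uses the device of Dudley [1974] and Bronshtein and Ivanov [1975] of pushing points along outer normals to a surrounding sphere.

LEMMA 3.3. *Let $z_1,\dots,z_M$ lie in the unit ball. Suppose that unit vectors $v_j$ and numbers $0<\delta_j\le2$ satisfy $\langle v_j,z_j-z_i\rangle\ge\delta_j$ whenever $i\ne j$. Then $\sum_j\delta_j^2\le CM^{1-\gamma}$.*

PROOF. If $p=1$, then $M\le2$. Otherwise, choose $s_j\ge1$ so that $q_j=z_j+s_jv_j$ lies on the sphere of radius 2. Since $|a+b|^2\ge4\langle a,b\rangle$,
$$|q_j-q_i|^2\ge4\langle z_j-z_i,\;s_jv_j-s_iv_i\rangle\ge4(\delta_i+\delta_j).$$
The balls with centers $q_j$ and radii $\sqrt{\delta_j}$ are therefore disjoint. Adding the areas that they cut from the sphere gives $\sum_j\delta_j^{(p-1)/2}\le C$. This implies the claim directly if $p\le5$, and by Hölder's inequality if $p>5$. □

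Given $z_1,\dots,z_N$ with $N\ge2$, let $z_j'$ be the Winsorized value of $z_j$ when the other points serve as training predictors. Let $H$ be the leverage function of all $N$ points. Call a hull-valued rule *stable* if
$$\sum_jH(z_j')\le C$$
for every such configuration.

LEMMA 3.4. *Rule L is stable for every $p$ and satisfies*
$$\sum_j|z_j-z_j'|^2\le CD^2N^{1-\gamma}.\tag{3}$$
*Rule E is stable for $p\le2$.*

PROOF. For Rule L, the norm (2) is the same for every $j$. Put $\mu=N^{1-\gamma}$, $d_j=z_j-z_j'$ and $h_j=(z_j-\bar z)^\top S^+(z_j-\bar z)$. Then $\sum_jh_j\le p$ and $\|z_j-\bar z\|^2\le1+\mu h_j$. The mean of the other points is a candidate for $z_j'$, so
$$\|d_j\|\le\frac N{N-1}\|z_j-\bar z\|\le2\|z_j-\bar z\|.$$
If $\mu h_j>1$, this gives $\|d_j\|^2\le8\mu h_j$. These indices contribute at most $8p\mu$ to $\sum_j\|d_j\|^2$.

The remaining points lie in a $\|\cdot\|$-ball of radius $\sqrt2$. In the inner product of (2), the projection property gives $\langle d_j,z_j-z_i\rangle\ge\|d_j\|^2$ for $i\ne j$. After rescaling, Lemma 3.3 applies to those with $d_j\neq0$. Hence
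$$\sum_j\|d_j\|^2\le C\mu.$$
The first term of (2) now yields (3), and the second yields $\sum_jd_j^\top S^+d_j\le C$. Stability follows from $H(z_j')\le2H(z_j)+2d_j^\top S^+d_j$.

Now consider Rule E with $p\le2$. If the points are collinear, at most two are moved, and each has $H(z_j')\le1$. Otherwise, a moved point $z_j$ is a vertex of the convex polygon spanned by all the points. Let $a$ and $b$ be the adjacent vertices. Then $z_j'$ lies in the triangle $az_jb$, for otherwise the segment from $z_j$ to $z_j'$ would cross $[a,b]$ at a nearer admissible point. By convexity, $H(z_j')\le H(a)+H(z_j)+H(b)$. Summing gives $\sum_jH(z_j')\le3(p+1)$. □

The next lemma converts stability into a risk bound. The leave-one-out argument follows Forster and Warmuth [2002] and Mourtada et al. [2022]. Write $v(x)=E(y^2\mid x)$, and let $W_t$ be the expectation of $|x_w-x_*|^2$ over the event that $x_*\in t$ and $t$ contains a training case.

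LEMMA 3.5. *Assume Condition 3.1, and use Rule L, or Rule E with $p\le2$. For any $M\ge0$ and any affine functions $\ell_t$ with slopes $b_t$,*
$$R\le C\Big\{\sum_t\int_t(f-\ell_t)^2dF+\sum_t|b_t|^2W_t+\frac{MK}n+E(v(x_*)-M)_+\Big\}.$$

PROOF. Treat the test case as case $n+1$. By exchangeability, $(n+1)R=E\sum_je_j^2$, where $e_j$ is the error in predicting $f(x_j)$ from the other cases. Condition on all $n+1$ predictors, and consider a leaf $t$ containing $z_1,\dots,z_N$. If $N=1$, its contribution is $f(z_1)^2\le M+(v(z_1)-M)_+$.

If $N\ge2$, let $w_{ji}$ be the weight of case $i$ in the prediction for case $j$. Then $\sum_iw_{ji}^2$ is the leverage of $z_j'$ relative to the other $N-1$ points, and it is at most 1. If $H(z_j)\le1/2$, deleting $z_j$ at most halves the denominator in (1), so this leverage is also at most $2H(z_j')$. In either case it is at most $2H(z_j)+2H(z_j')$. By stability,
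$$\sum_{j,i}w_{ji}^2\le C.\tag{4}$$

Put $r_i=f(z_i)-\ell_t(z_i)$. The conditional mean of $e_j$ is
$$b_t^\top(z_j'-z_j)+\sum_iw_{ji}r_i-r_j.$$
By (4) and the Cauchy–Schwarz inequality, the squares of these means sum to at most $3|b_t|^2\sum_j|z_j'-z_j|^2+C\sum_ir_i^2$. The conditional variances sum to at most
$$\sum_{j,i}w_{ji}^2v(z_i)\le CM+C\sum_i(v(z_i)-M)_+.$$
Sum over the leaves and take expectations. □

THEOREM 3.6 (RULE L). *Under Condition 3.2, for every design, every fixed partition and all affine functions $\ell_t$ with slopes $b_t$, Rule L satisfies*
$$R\le C\Big\{\sum_t\int_t(f-\ell_t)^2dF+n^{-\gamma}\sum_t|b_t|^2D_t^2\pi_t^{1-\gamma}+\frac Kn\Big\}.\tag{5}$$
*In particular, $R\le Cn^{-\gamma}$ if $f$ is affine and there is one node. For every $f\in\mathcal F$, the grid of side $1/\lceil n^{\alpha/4}\rceil$ gives $R\le Cn^{-\alpha}$.*

PROOF. Exchangeability, (3) and Jensen's inequality give $(n+1)W_t\le CD_t^2\{(n+1)\pi_t\}^{1-\gamma}$. Thus (5) follows from Lemma 3.5 with $M=2$. For affine $f$, take $\ell_t=f$.

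On the grid of side $h$, let $\ell_t$ be a tangent to $f$ in leaf $t$. Since $\sum_t\pi_t^{1-\gamma}\le K^\gamma$,
$$R\le C\{h^4+h^2(nh^p)^{-\gamma}+(nh^p)^{-1}\}.$$
If $p\le9$, then $\gamma\ge1/2$ and $(nh^p)^{-1}\asymp h^4$. If $p\ge10$, then $h\asymp n^{-2/(3p-1)}$, so $(nh^p)^{-\gamma}\asymp h^2$ and $(nh^p)^{-1}\asymp h^{(p-1)/2}$. In both cases $R\le Ch^4$. □

THEOREM 3.7 (CONSISTENCY OF RULES B, E, AND L). *Use grids of side $h_n$, where $h_n\to0$ and $nh_n^p\to\infty$.*

(a) *Under Condition 3.1, $R\to0$ for Rule L with any $p$, for Rule E with $p\le2$, and for Rule B with $p=1$.*

(b) *Let $f\equiv0$, with standard normal errors independent of the predictors. If $p\ge3$, there is a design, not depending on $n$, for which Rule E has $\limsup R\ge1/12$. If $p\ge2$, there is one for which Rule B has $\limsup R=\infty$.*

PROOF. (a) In Lemma 3.5, let $\ell_t$ be the mean of $f$ on $t$. The second term is zero. The first tends to zero because continuous functions are dense in $L^2(F)$. Let $n\to\infty$ and then $M\to\infty$.

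(b) By placing the design on a face of the cube, we may take $p=3$ for Rule E and $p=2$ for Rule B. Let $V_n(F)$ be the expected training leverage of $x_w$ over the event that the training predictors in the leaf of $x_*$ affinely span $\mathbb R^p$. Then $R\ge V_n(F)$.

Start from any finitely supported design, and take $n$ so large that its atoms lie in different cells and have masses above $1/n$. We replace each atom by a scaled and translated copy of a finite pattern, placed in the interior of its cell.

*The pattern for Rule E.* Put $J=n^2$ and $\eta=5^{-J}/4$. Give mass $1/n$ to $o=(0,0,\eta)$, and divide the rest of the atom equally among
$$a_j=(5^j,5^{-j},0),\qquad0\le j\le J.$$
Given that $x_*$ falls in this cell, the following event has probability tending to $1/e$:

- the point $o$ occurs exactly once in the sample;
- $x_*$ is an unsampled point $a_j$;
- at least three distinct $a_i$ are sampled, with indices on both sides of $j$.

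On this event the sample spans $\mathbb R^3$. The function $\lambda(x)=5^{-j}\xi_1+5^j\xi_2$ equals 2 at $a_j$, is at least 5 at every other $a_i$, and vanishes at $o$. The ray from the origin through $a_j$ meets a segment joining two sampled points $a_i$, at a point $b$ say. So $a_j=\theta b$ with $0<\theta\le2/5$, and the hull point $\theta b+(1-\theta)o$ is within $\eta$ of $a_j$.

It follows that $|x_w-a_j|\le\eta$ and $\lambda(x_w)\le5/2$. Hence $o$ has weight at least $1/2$ in $x_w$. Taking $\ell=\xi_3$ in (1) shows that the leverage of $x_w$ is at least $1/4$. The new design therefore has $V_n>1/12$ when $n$ is large.

*The pattern for Rule B.* Put $\eta=n^{-2}$. Give mass $1/n$ to $(1,0)$, and divide the rest equally among $(0,0)$, $(1,1)$ and $(0,\eta)$. For large $n$, with probability at least $c/n$, we have $x_*=(1,0)$ and exactly the other three points are sampled. Then $x_w=x_*$, and $\ell=\xi_2-\xi_1$ shows that its leverage is at least $1/(n\eta^2)$. The new design has $V_n>n$ when $n$ is large.

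*Passage to one design.* Each new design yields finitely many sample configurations, all in the interiors of cells. Both $x_w$ and its leverage are continuous at a spanning configuration. The strict lower bound on $V_n$ therefore survives if all mass is moved by at most some positive tolerance.

Repeat the replacement at sample sizes $n_1<n_2<\cdots$. Stage $k$ moves mass by at most $\sqrt p\,h_{n_k}$. Choose the sizes so that the total movement after each stage is within that stage's tolerance. The designs converge, and the limit satisfies the lower bound at every $n_k$. □

## 4. COMPARISON WITH OTHER METHODS

We now show that the exponents in Theorem 3.6 are not peculiar to Rule L. A *hull rule* is any measurable choice of $x_w$ in the convex hull of the training predictors in the leaf. A *response-free procedure* consists of a finite partition and a hull rule, neither of which uses the responses or $f$. Both may use $F$, all the training predictors and independent randomization. The rule may also use $x_*$.

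Throughout this section the errors are standard normal and independent of the predictors. For a given design, let $R^*$ be the supremum of $R$ over $\mathcal F$, and $R^{\rm lin}$ the supremum over its affine members. Let $N_*$ be the number of training cases in the leaf of $x_*$. Put $d_*=\min\{1,|x_w-x_*|\}$, with $d_*=1$ if $N_*=0$.

Two kinds of leaf force a large error. Call $t$ *$r$-spread* if, conditionally on $x\in t$, every axis-parallel cube of side $4r$ has probability at most $1/(4p+4)$. Call $t$ *$\eta$-rich* if there are $p+2$ polynomials $g_i$ of degree at most two, with coefficients in $[-1,1]$, such that
$$E\Big[\Big\{\sum_i\theta_ig_i(x)\Big\}^2\;\Big|\;x\in t\Big]\ge\eta\quad\text{whenever }|\theta|=1.$$

LEMMA 4.1. *Every response-free procedure satisfies:*

(a) $E\{1/\max(N_*,1)\}\le R^{\rm lin}$ *and* $Ed_*^2\le(p+1)R^{\rm lin}$;

(b) *for $r\le1$, the leaf of $x_*$ is $r$-spread with probability at most $CR^*/r^4$;*

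(c) *the leaf of $x_*$ is $\eta$-rich with probability at most $CR^*/\eta$.*

PROOF. Let $\hat g(x_*)$ be the prediction obtained from noiseless responses $g(x_i)$. It is linear in $g$, and $E(\hat g-g)^2\le R^*$ for $g\in\mathcal F$.

(a) Take $f\equiv1$. The error is 1 in an empty leaf, and elsewhere the variance is at least $1/N_*$. For the second claim, also take $f=\xi_l$ for each $l$. In a nonempty leaf its bias is the $l$th coordinate of $x_w-x_*$.

(b) Choose a smooth $\phi$ supported in $(-1,1)^p$ with $\sum_{\nu\in\mathbb Z^p}\phi(x-\nu)^2=1$, and put $\phi_\nu(x)=\phi(x/r-\nu)$. Every function $cr^2\sum_\nu\pm\phi_\nu$ lies in $\mathcal F$. Averaging over independent signs gives
$$r^4E|\hat\Phi-\Phi|^2\le CR^*,\qquad\Phi(x)=(\phi_\nu(x))_\nu.$$

Fix the training predictors, the randomization and a leaf. Whatever the rule, $\hat\Phi$ takes values in a linear space of dimension at most $p+1$. Let $P$ be the orthogonal projection onto that space, and let $A=E(\Phi\Phi^\top\mid x\in t)$. The unit vectors $\Phi(x)$ and $\Phi(x')$ are orthogonal when $|x-x'|_\infty\ge2r$. For independent $x,x'$ from an $r$-spread leaf, therefore,
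$$\operatorname{tr}A^2=E\langle\Phi(x),\Phi(x')\rangle^2\le1/(4p+4).$$
By the Cauchy–Schwarz inequality, $\operatorname{tr}(PA)\le1/2$. So the conditional mean of $|\hat\Phi-\Phi|^2$ on this leaf is at least $1/2$.

(c) Least squares fitting is a linear map of rank at most $p+1$. Hence some unit combination $g=\sum_i\theta_ig_i$ has $\hat g=0$ throughout the leaf. Then
$$g^2=(\hat g-g)^2\le C\sum_m(\hat m-m)^2,$$
where $m$ runs over the monomials of degree at most two. The last sum has expectation at most $CR^*$, and its conditional mean on an $\eta$-rich leaf is at least $c\eta$. □

LEMMA 4.2. *Let $p\ge2$, and let $F$ be uniform on $M\le n$ disjoint spheres of radius $\rho$ in the cube. If no leaf meets two spheres, a response-free procedure has*
$$R^{\rm lin}\ge c\rho^2(M/n)^{4/(p-1)}.$$

PROOF. Put $\omega=c\rho(M/n)^{1/(p-1)}$ with $c$ small. With probability at least $1/2$, no training point on the sphere of $x_*$ is within $\omega$ of $x_*$. All training points in its leaf then lie on one side of the tangent hyperplane at $x_*$, at distance at least $\omega^2/(2\rho)$ from it. So does their hull. Apply Lemma 4.1(a). □

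THEOREM 4.3 (ALL HULL RULES, FIXED PARTITIONS). *For all sufficiently large $n$ and every response-free hull rule:*

(a) *with one node, $\sup_FR^{\rm lin}\ge cn^{-\gamma}$;*

(b) *with any partition into convex leaves that is fixed before $F$ is chosen, $\sup_FR^*\ge cn^{-\alpha}$.*

PROOF. Part (a) follows from Lemma 4.1(a) when $p\le5$, and from Lemma 4.2 with one sphere of radius $1/2$ otherwise.

For $p\le9$, part (b) is the classical bound that every estimator has maximum risk at least $cn^{-4/(p+4)}$ over $\mathcal F$ under the uniform design [Stone 1982].

For $p\ge10$, put $\rho=n^{-2/(3p-1)}$, so that $\rho^4=n^{-\alpha}$. If some leaf has diameter above $\rho$, take $F$ uniform on a segment of length $\rho$ inside it. That leaf is $c\rho$-spread, and Lemma 4.1(b) gives $R^*\ge c\rho^4$. Otherwise, take $M\asymp\rho^{-p}$ spheres of radius $\rho$ with centers on a lattice of spacing $4\rho$. No leaf meets two of them, so Lemma 4.2 gives
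$$R^*\ge c\rho^2(n\rho^p)^{-4/(p-1)}=c\rho^4.\qquad\square$$

A tree that adapts to the design might escape this argument. It can stretch a leaf until it captures a few distant points, which enlarges the hull at almost no cost in fit. The next proof uses facing surfaces that compete for the same empty space, so that only about half of the data can be protected in this way.

THEOREM 4.4 (ALL HULL RULES, DESIGN-ADAPTED TREES). *Let $p\ge10$. There is an $\epsilon>0$, depending only on $p$, with the following property. For every sufficiently large $n$ there is a design under which every response-free procedure whose leaves are axis-parallel boxes has*
$$R^*\ge n^{-4/(p+4)+\epsilon}.$$

PROOF. Put $h=n^{-1/(p+4)}$ and $B=n^\epsilon$, and define the scales
$$s=B^{-2p-5}h,\qquad r=Bh,\qquad\Delta=B^{p+3}h,\qquad\rho=B^{p+4}h.$$
We take $\epsilon$ small enough that $\rho\to0$ and $h^{-4}B^{-2}$ grows as a power of $n$. Suppose that $R^*\le Bh^4$. All estimates below are uniform over procedures.

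*Step 1: the design.* Use the coordinates $u=(\xi_1,\xi_3,\dots,\xi_p)$ and $\zeta=\xi_1+\xi_2$. Tile $u$-space by cubes of side $\rho$. Let $\bar u$ be the center of the tile containing $u$, and put
$$\psi(u)=s\Big(1-\frac{|u-\bar u|^2}{p\rho^2}\Big)\in[3s/4,\,s].$$
Draw independently $u$ uniform on $U=[0,1/4]^{p-1}$, an integer $k$ uniform among those with $k\Delta\in[1/2,3/4]$, and a fair sign. Set
$$\zeta=k\Delta\pm\psi(u).$$
The resulting point lies in the unit cube for large $n$. We call the two surfaces with a given $k$ the upper and lower faces of sheet $k$.

If there are $m$ sheets, put $\kappa=1/(m|U|)\asymp\Delta$. A subset of one face has probability $\kappa/2$ times its $u$-volume.

Intersect each leaf with $\{u\in U\}$, and write the resulting box as $t=I_1\times\dots\times I_p$. Define
$$V=\prod_{l\ge3}|I_l|,\qquad a(\zeta)=|I_1\cap(\zeta-I_2)|,\qquad a_k=a(k\Delta).$$
If $I_1+I_2$ has endpoints $\zeta_-$ and $\zeta_+$, then between them
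$$a(\zeta)=\min\{\zeta-\zeta_-,\;\zeta_+-\zeta,\;|I_1|,\;|I_2|\}.\tag{6}$$
Fix $\xi_l\in I_l$ for $l\ge3$. On either face of sheet $k$, the values of $\xi_1$ that give a point of $t$ lie in an interval of length at most $a_k+2s$. They include an interval $J_k$ of length at least $a_k-2s$, which depends on neither the face nor $\xi_3,\dots,\xi_p$. Each face thus contributes between $\kappa V(a_k-2s)/2$ and $\kappa V(a_k+2s)/2$ to $\pi_t$.

*Step 2: most of the mass is in good leaves.* Call a leaf *good* if $\pi_t\ge h^p/B^2$, it is not $r$-spread, and it is not $B^2h^4$-rich. By Lemma 4.1(b,c), the leaf of $x_*$ fails one of the last two requirements with probability $o(1)$.

For the first requirement, we use the relative Vapnik–Chervonenkis inequality [Boucheron et al. 2005, Theorem 5.1]. With probability at least $1-1/n$, every axis-parallel box of probability $\pi$ contains at most $2n\pi+C\log n$ training points. A leaf with $\pi_t<h^p/B^2$ then has at most $3h^{-4}B^{-2}$ of them. By Lemma 4.1(a), $x_*$ falls in such a leaf with probability at most $3/B+1/n$. Hence its leaf is good with probability $1-o(1)$.

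*Step 3: the shape of a good leaf.* Some cube of side $4r$ holds a fraction at least $c$ of the leaf's mass. Since $r=o(\Delta)$, this cube meets only one sheet, say $k_0$. Write $A=a_{k_0}$. Then
$$c\pi_t\le\kappa\min(A+2s,4r)\prod_{l\ge3}\min(|I_l|,4r).\tag{7}$$
The $p-1$ minima are each at most $4Bh$, and their product is at least $ch^{p-1}B^{-p-5}$. So each is at least $chB^{-2p-3}$, and any two have product at least $ch^2B^{-2p-2}$. Consequently,
$$A\ge cB^2s,\qquad|I_l|\ge chB^{-p-1}\ \text{ for all but at most one }l\ge3.\tag{8}$$
Comparing (7) with $\pi_t\ge\kappa V(A-2s)$ gives
$$A\le Cr,\qquad|I_l|\le Cr\ \ (l\ge3),\qquad\pi_t\asymp\kappa VA.\tag{9}$$
In particular, $a_k\le CA\le Cr$ for every sheet.

Let $k_1$ and $k_2$ be the lowest and highest sheets that meet $t$. By the concavity of (6), every $k$ with $k_0\le k\le(k_0+k_2-1)/2$ has $a_k\ge A/2$. Each such sheet contributes at least $c\pi_t$, so $k_2-k_0\le C$. The same argument applies below $k_0$, and hence $k_2-k_1\le C$.

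Any point of $I_1\times I_2$ at level $\zeta$ is within $|\zeta-k_0\Delta|$ of the section of that rectangle at level $k_0\Delta$. Together with (9), this shows that the design points in $t$ form a set of diameter at most $C\Delta$.

*Step 4: a good leaf is not shared by adjacent sheets.* We claim that
$$\min(a_k,a_{k+1})<A/B\quad\text{for all adjacent sheets}.\tag{10}$$
Suppose not. By (8) and (9), the part of sheet $k$ with $\xi_1\in J_k$ and the part of sheet $k+1$ with $\xi_1\in J_{k+1}$ each have conditional probability at least $c/B$ in $t$. On each part, $(\xi_3,\dots,\xi_p)$ is uniform on $\prod_{l\ge3}I_l$.

Let $w$ be the vector of $p-3$ of these coordinates that satisfy (8), centered at the midpoints of their intervals. Consider
$$g=\theta^\top w+(\zeta-k\Delta)\,\beta^\top w,\qquad|\theta|^2+|\beta|^2=1.$$
Up to an error of at most $Csr$, this equals $\theta^\top w$ on the first part and $(\theta+\Delta\beta)^\top w$ on the second. One of $|\theta|$ and $|\theta+\Delta\beta|$ is at least $\Delta/4$. On the corresponding part, the root mean square of $g$ is at least
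$$c\Delta hB^{-p-1}-Csr\ge cB^2h^2.$$
Thus $E(g^2\mid x\in t)\ge cB^3h^4$ for every unit combination of the $2(p-3)\ge p+2$ polynomials involved. The leaf is then $B^2h^4$-rich for large $n$, a contradiction.

*Step 5: at most about half of the mass is sheltered.* Call a point *sheltered* if it lies on an upper face and its leaf meets a higher sheet, or on a lower face and its leaf meets a lower sheet. Put $b_k=\max(a_k,a_{k+1})$. By (8)–(10), the sheltered mass in a good leaf is at most
$$\frac{\kappa V}2\sum_{k=k_1}^{k_2-1}(a_k+a_{k+1}+4s)\le\frac{\kappa V}2\sum_{k=k_1}^{k_2-1}b_k+\frac{C\pi_t}B.\tag{11}$$

We have $\zeta_-\le k_1\Delta+s$ and $\zeta_+\ge k_2\Delta-s$. So for $k_1\le k<k_2$, formula (6) gives $a(\zeta)\ge b_k$ throughout
$$[\,k\Delta+s+b_k,\;(k+1)\Delta-s-b_k\,].$$
The leaf therefore occupies volume at least $Vb_k(\Delta-Cr)$ between levels $k\Delta$ and $(k+1)\Delta$. The leaves are disjoint, and the total volume of these gaps is at most $m|U|\Delta=\Delta/\kappa$. Summing (11) over good leaves bounds their sheltered mass by $1/2+o(1)$.

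*Step 6: unsheltered points must be moved far.* Put $\omega=c\rho(n\rho^p)^{-1/(p-1)}\le\rho$, with $c$ small. With probability at least $9/10$, no training point on the face of $x_*$ has $|u_i-u_*|\le\omega$. With probability $1-o(1)$, $u_*$ is farther than $C\Delta$ from the boundary of its tile. By Steps 2 and 5, with probability at least $1/3$ both events occur, the leaf is good, and $x_*$ is unsheltered.

On this event all training points in the leaf lie over the tile of $u_*$, by Step 3. Suppose that $x_*$ is on the upper face of sheet $k$, the other case being symmetric. The affine function
$$\ell(x)=k\Delta+\psi(u_*)+\nabla\psi(u_*)^\top(u-u_*)-\zeta$$
has gradient bounded by $C$ and vanishes at $x_*$. At a training point of the leaf,
$$\ell(x_i)=\frac{s|u_i-u_*|^2}{p\rho^2}+\{k\Delta+\psi(u_i)-\zeta_i\}.$$
On the face of $x_*$, the first term is at least $s\omega^2/(p\rho^2)$ and the second is zero. On the faces below it, the second term is at least $s$. The leaf meets no face above it. Hence $d_*\ge cs\omega^2/\rho^2$, and Lemma 4.1(a) gives
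$$R^*\ge cs^2(n\rho^p)^{-4/(p-1)}\ge cB^{-C}h^{2+16/(p-1)}.$$
For $p\ge10$, the exponent of $h$ is less than 4. If $\epsilon$ is small enough, this contradicts $R^*\le Bh^4$ for large $n$. □

Truncation of the prediction has no such thresholds. Mourtada et al. [2022, Theorem 1] prove that if $E(y^2\mid x)\le m^2$, then least squares over a $d$-dimensional linear space, truncated at $\pm m$, has expected excess risk at most $8m^2d/(n+1)$ over the best function in that space. Under Condition 3.2 we may take $m^2=2$ and $d=(p+1)K$. This gives order $1/n$ for affine $f$ in one node and order $n^{-4/(p+4)}$ on a suitable grid, in every dimension. In the worst case, therefore, truncation beats every response-free hull rule by a power of $n$ in the linear model when $p\ge6$, and in response-free axis-parallel trees when $p\ge10$.

## 5. CONCLUSION

Keeping predictions inside the convex hull does not by itself make a linear model tree safe, because a short move can greatly increase leverage. Rule L removes this danger in every dimension and needs no bound on the response for consistency.

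The bias caused by the move cannot be removed in the same way. A design can put its mass on curved surfaces that the sample hull approaches slowly. For response-free hull rules, this bias exceeds the parametric rate from six predictors on. In response-free axis-parallel trees, it rules out the minimax nonparametric rate from ten predictors on.

Two questions remain open. For trees adapted to the design with $p\ge10$, we have shown that the best exponent is at least $8/(3p-1)$ and strictly less than $4/(p+4)$, but we have not determined it. Also, the lower bounds do not cover splits chosen with the responses, and the upper bounds cover them only when the tree is grown on a separate sample.

## REFERENCES

ARBOUR, D., PARIKH, H., NIKNAM, B., STUART, E., RUDOLPH, K., AND FELLER, A. 2025. Regularizing extrapolation in causal inference. arXiv:2509.17180.

BOUCHERON, S., BOUSQUET, O., AND LUGOSI, G. 2005. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat. 9*, 323–375.

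BRONSHTEIN, E. M. AND IVANOV, L. D. 1975. The approximation of convex sets by polyhedra. *Siberian Math. J. 16*, 852–853.

DUDLEY, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory 10*, 227–236.

FORSTER, J. AND WARMUTH, M. K. 2002. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci. 64*, 76–102.

GYÖRFI, L., KOHLER, M., KRZYŻAK, A., AND WALK, H. 2002. *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

KOHLER, M. 2002. Universal consistency of local polynomial kernel regression estimates. *Ann. Inst. Stat. Math. 54*, 879–899.

LI, H., LIN, H., AND XU, J. 2026. Hinge regression tree: A Newton method for oblique regression tree splitting. arXiv:2602.05371.

LOH, W.-Y., CHEN, C.-W., AND ZHENG, W. 2007. Extrapolation errors in linear model trees. *ACM Trans. Knowl. Discov. Data 1*, 2, Article 6.

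MOURTADA, J., VAŠKEVIČIUS, T., AND ZHIVOTOVSKIY, N. 2022. Distribution-free robust linear regression. *Math. Stat. Learn. 4*, 253–292. arXiv:2102.12919.

RAYMAEKERS, J., ROUSSEEUW, P. J., VERDONCK, T., AND YAO, R. 2024. Fast linear model trees by PILOT. *Mach. Learn. 113*, 6561–6610.

STONE, C. J. 1977. Consistent nonparametric regression. *Ann. Stat. 5*, 595–645.

STONE, C. J. 1982. Optimal global rates of convergence for nonparametric regression. *Ann. Stat. 10*, 1040–1053.
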